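\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}_{\delta}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\name}[1]{(\textit{\textbf{#1}})}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\sW}{subW}
\DeclareMathOperator{\Id}{Id}

\title{Minimax-Optimal Saddle Point Tracking\\ with Decision-Dependent Sub-Weibull Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how closely an online algorithm can follow the equilibrium points of a time-varying saddle point problem whose data react to the deployed decision. For sub-Weibull gradient errors with tail parameter $\theta$, Wood and Dall'Anese gave a tracking bound that grows as $\log^{\theta}(1/\delta)$ at confidence $1-\delta$ and does not vanish with the drift. For sampled gradients, we determine the smallest achievable dimension-free error jointly in all problem parameters and in $\delta$, up to a factor depending only on $\theta$. The optimal growth is $\log^{\theta/(1+\theta)}(1/\delta)$, and a clipped primal-dual algorithm attains it with one sample per step. The matching lower bound shows a transition at $\theta=1$: for heavier tails, every algorithm pays an additional power of the condition number in the noise term. We identify the relevant condition number both when the algorithm sees only a stochastic gradient and when it sees the sample itself.
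\end{abstract}

\section{Introduction}
A decision that is computed from data often changes the data that arrive next. Prices move demand, and published classifiers move the features that people report \cite{perdomo,dx}. When costs and constraints also vary in time, an algorithm has to follow a moving solution from noisy observations. It is run only once, so the size of its rare errors matters as much as its average error.

We consider the sequence of problems
\begin{equation}\label{eq:problem}
\min_{x\in\mathcal X_t}\max_{y\in\mathcal Y_t}\ \underset{w\sim D_t(x,y)}{\EX}[f_t(x,y,w)],\qquad t=0,1,2,\dots,
\end{equation}
with convex compact sets $\mathcal X_t\subset\real^n$ and $\mathcal Y_t\subset\real^m$. The objective $f_t$ is $\gamma$-strongly-convex-strongly-concave and $L$-smooth, and the distributional map $D_t$ is $\varepsilon$-Lipschitz. For example, $x$ and $y$ may be the prices of two competing charging providers and $w$ the resulting demand. The target at time $t$ is the equilibrium point $\bar z_t$, which is a saddle point for the distribution that it induces. It moves by at most $\Delta$ per step.

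Let $\mu=\gamma-\varepsilon L>0$ and $\ell=\log(1/\delta)$, and let the gradient error be sub-Weibull with parameters $(\theta,\nu)$. The main theorem of Wood and Dall'Anese \cite{source} bounds the error of the stochastic primal-dual algorithm with step size $\eta$. With probability $1-\delta$, and up to constants depending on $\theta$,
\begin{equation}\label{eq:old}
\norm{z_t-\bar z_t}\lesssim\Big(1-\frac1N\Big)^t\norm{z_0-\bar z_0}+N\Delta+\frac{\nu}{\mu}\,\ell^{\theta},
\qquad N=\frac{1}{1-\sqrt{1-\eta\mu}}>\frac{L^2}{\mu^2}.
\end{equation}
No step size makes the last term small. We show that for $\theta\ge1/2$ the best achievable steady-state error is of order
\begin{equation}\label{eq:new}
\tau\Delta+\Big(\frac{\nu^2\Delta\,\ell}{\mu^2}\Big)^{1/3}
+\tau^{\frac{(\theta-1)_+}{2(1+\theta)}}\Big(\frac{\nu}{\mu}\Big)^{\frac1{1+\theta}}(\Delta\,\ell)^{\frac{\theta}{1+\theta}} .
\end{equation}
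For $\theta<1/2$, the last two terms are replaced by their minimum. The condition number is $\tau=\gamma/\mu+(L^2-\gamma^2)/\mu^2$ if the algorithm sees one stochastic gradient per step. It is $\tau=\gamma/\mu$ if the algorithm sees $f_t$ and one sample.

\subsection{Related Work}
\textbf{Stochastic Saddle Point Problems.} For static variational inequalities, clipping gives high probability guarantees under heavy tails \cite{gorbunov22}. With constraints the operator need not vanish at the solution, and \cite{gorbunov23} handles this by clipping gradient differences. We take the idea of clipping from this literature and apply it to the displacement of a projected step. Our initial phase is a restart schedule of the kind used in \cite{gl,cutler}.

\textbf{Decision Dependent Distributions.} Equilibrium points originate in performative prediction \cite{perdomo} and were studied for static saddle point problems in \cite{wood-static}. Stochastic proximal point steps were analyzed for static minimization in \cite{dx}, and lower bounds for retraining schemes appear in \cite{khorsandi}. In the time-varying case, \cite{wbd} treats minimization under sub-Weibull errors, and \cite{lauand} gives mean-square bounds for a primal-dual method.

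\textbf{Online Convex Optimization.} Besides \cite{source}, the closest work is that of Cutler, Drusvyatskiy and Harchaoui \cite{cutler}. For minimization with sub-Gaussian noise and small, possibly random, drift, they obtain the error $(\nu^2\Delta/\mu^2)^{1/3}\sqrt\ell$, also with decision-dependent data. Sub-Gaussian bounds for momentum methods are in \cite{sahu}. Khodadadian \cite{khodadadian} proves mean-square bounds for drifting affine contractions, with matching lower bounds in scalar Gaussian models. The middle term of \eqref{eq:new} at constant confidence is therefore a known rate. For exact gradients, see \cite{madden} for lower bounds in minimization and \cite{hadiji} for variational inequalities. To our knowledge, the last term of \eqref{eq:new} is new both as an upper and as a lower bound, as is the joint characterization.

\subsection{Contributions}
\noindent\emph{(c1) Online Algorithms.} A clipped primal-dual algorithm attains \eqref{eq:new} after a geometrically decaying transient, under time-varying constraints. With one fixed tuning, its error is sub-Weibull with tail parameter $\theta/(1+\theta)<1$, however large $\theta$ is (Theorem~\ref{thm:upper}).

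\noindent\emph{(c2) Lower Bounds.} No algorithm improves on \eqref{eq:new}, for any values of the parameters (Theorem~\ref{thm:lower}). The power of $\tau$ in the last term comes from hiding the equilibrium among the vertices of a simplex.

\noindent\emph{(c3) The Role of Feedback.} When $L\ge2\gamma$, the drift term $L^2\Delta/\mu^2$ in \eqref{eq:old} cannot be improved with one gradient per step. Seeing $f_t$ and the sample reduces it to $\gamma\Delta/\mu$, which is also optimal.

\section{Equilibrium Points}
Write $z=(x,y)$ and $\Z_t=\mathcal X_t\times\mathcal Y_t$, and let $\Pi_t$ be the projection onto $\Z_t$. Following \cite{source}, set
\[
g_t(z,w)=(\nabla_xf_t(z,w),-\nabla_yf_t(z,w)),\qquad G_t(z';z)=\underset{w\sim D_t(z)}{\EX}g_t(z',w),\qquad G_t(z)=G_t(z;z).
\]

\begin{definition}\name{Equilibrium Points}
A point $\bar z_t\in\Z_t$ is an equilibrium point if it is a saddle point over $\Z_t$ of $(x,y)\mapsto\EX_{w\sim D_t(\bar z_t)}f_t(x,y,w)$.
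\end{definition}

\begin{definition}\name{Sub-Weibull Random Variable \cite{vladimirova}}
We write $X\sim\sW(\theta,\nu)$ if $(\EX|X|^p)^{1/p}\le\nu p^\theta$ for all $p\ge1$.
\end{definition}

\subsection{Theoretical Framework}
Fix $0<\gamma\le L$, $\varepsilon\ge0$ and $\Delta,\nu,\theta>0$ with $\mu:=\gamma-\varepsilon L>0$. The following hold at every time $t$.

\begin{assumption}\label{a:first}\name{Strong-Convexity-Strong-Concavity}
For each $w$, the function $f_t(\cdot,\cdot,w)$ is continuously differentiable on $\real^{n+m}$, $\gamma$-strongly convex in $x$, and $\gamma$-strongly concave in $y$.
\end{assumption}
\begin{assumption}\name{Joint Smoothness}
The map $g_t$ is $L$-Lipschitz in $z$, and $L$-Lipschitz in $w$ for a given metric on the data space.
\end{assumption}
\begin{assumption}\label{a:map}\name{Lipschitz Distributional Map}
In the Wasserstein-1 distance for that metric, $W_1(D_t(z),D_t(z'))\le\varepsilon\norm{z-z'}$ for all $z,z'$.
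\end{assumption}
\begin{assumption}\name{Compact Sets}
The set $\Z_t$ is nonempty, convex and compact.
\end{assumption}
\begin{assumption}\label{a:drift}\name{Bounded Drift}
$\norm{\bar z_{t+1}-\bar z_t}\le\Delta$.
\end{assumption}
\begin{assumption}\label{a:noise}\name{Sub-Weibull Gradient Error}
For all $z,z'$ and $w\sim D_t(z)$, we have $\norm{g_t(z',w)-G_t(z';z)}\sim\sW(\theta,\nu)$.
\end{assumption}

Assumptions~\ref{a:first}--\ref{a:drift} are those of \cite{source}. Assumption~\ref{a:noise} imposes the error model of \cite{source} on the sampled gradient proposed there, uniformly over the decision. Our gradient algorithm needs it only for $z'=z$. A mini-batch can be treated as one sample.

Sampled gradients are conditionally unbiased. We use this fact, whereas the proof of \eqref{eq:old} does not. For biased oracles an error of $\nu/\mu$ is unavoidable, because both maps $z\mapsto\mu(z\pm\bar z)$ with $\norm{\bar z}=\nu/\mu$ could be reported as $\mu z$.

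\begin{lemma}\label{lem:basic}\name{Gradient Map Properties \cite{source,wood-static}}
The maps $g_t(\cdot,w)$ and $G_t(\cdot\,;z)$ are $\gamma$-strongly monotone and $L$-Lipschitz, and $G_t(z;\cdot)$ is $(\gamma-\mu)$-Lipschitz. There is exactly one equilibrium point, namely the point $\bar z_t\in\Z_t$ with $\ip{G_t(\bar z_t)}{z-\bar z_t}\ge0$ for all $z\in\Z_t$.
\end{lemma}
\begin{proof}
The claims on $g_t$ are standard and survive expectations. Applying Kantorovich--Rubinstein duality to $\ip{v}{g_t(z,\cdot)}$ for unit vectors $v$ gives the constant $\varepsilon L=\gamma-\mu$. The variational inequality is the optimality condition for an equilibrium. It has a unique solution because $G_t$ is continuous and $\mu$-strongly monotone.
\end{proof}

\subsection{Feedback and the Tracking Radius}
At time $t$ the algorithm deploys $z_t\in\real^{n+m}$. The problem $(f_t,D_t,\Z_t)$ may be fixed in advance, or it may depend on the past and on $z_t$. Let $\F_t$ contain all of this information. Given $\F_t$, a sample $w_t\sim D_t(z_t)$ is drawn. We consider two feedback models, each with its own condition number $\tau\ge1$:
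\begin{center}
\begin{tabular}{lll}
\emph{gradient feedback:}& the algorithm sees $\Z_t$ and $g_t(z_t,w_t)$,& $\tau=\gamma/\mu+(L^2-\gamma^2)/\mu^2$;\\
\emph{sample feedback:}& the algorithm sees $\Z_t$, $f_t$ and $w_t$,& $\tau=\gamma/\mu$.
\end{tabular}
\end{center}
The algorithm of \cite{source} uses gradient feedback. In both models $\tau\le L^2/\mu^2$.

Let $\phi(\rho)=\rho^2$ for $\rho\le1$ and $\phi(\rho)=\rho^{1/\theta}$ for $\rho\ge1$. Define the increasing function $I$ and its inverse $\Psi$ by
\[
I(\rho)=\begin{cases}\phi(\rho),&\theta\le1,\\ \min\{\rho^2,(\sqrt\tau\rho)^{1/\theta}/\sqrt\tau\},&\theta\ge1,\end{cases}
\qquad
\Psi(u)=\begin{cases}\min\{\sqrt u,u^\theta\},&\theta<1/2,\\ \max\{\sqrt u,\tau^{(\theta-1)_+/2}u^\theta\},&\theta\ge1/2.\end{cases}
\]
Throughout, $\delta\in(0,1/16)$ and $\ell=\log(1/\delta)$. The \emph{tracking radius} is
\begin{equation}\label{eq:radius}
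\Err=\tau\Delta+r_\delta,\qquad\text{where $r_\delta>0$ solves}\quad\frac{r_\delta}{\Delta}\,I\Big(\frac{\mu r_\delta}{\nu}\Big)=\ell .
\end{equation}
Solving on each branch of $I$ shows that $r_\delta$ is the larger of the last two terms in \eqref{eq:new} if $\theta\ge1/2$, and the smaller if $\theta<1/2$.

\section{Online Algorithms}
\subsection{A Primal-Dual Trial Step}
Given a decision $z$, a sample $w\sim D_t(z)$ and a step size $\eta$, define the trial point $p$ by
\begin{equation}\label{eq:trial}
p=\Pi_t(z-\eta g_t(z,w))\quad\text{(gradient feedback)},\qquad p=\Pi_t(z-\eta g_t(p,w))\quad\text{(sample feedback)}.
\end{equation}
The first rule is the update of \cite{source}. The second is a proximal point step. It is a strongly monotone variational inequality in $p$, so it has a unique solution, and it requires no further deployments. One estimate covers both rules.

\begin{lemma}\label{lem:trial}\name{Trial Step Inequality}
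Let $\eta=h/\mu$ with $0<h\le1/(4\tau)$. Fix $z$, and put $d=z-\bar z_t$ and $s=z-p$. There are a vector $s_0$ that does not depend on $w$, a centered random vector $\zeta$, and $W\sim\sW(\theta,2\eta\nu)$ such that $\norm\zeta\le W$, $\norm{s-s_0}\le W$, and
\begin{equation}\label{eq:key}
\ip sd\ge\tfrac12\norm s^2+\tfrac h4\norm d^2+\ip\zeta d-W^2 .
\end{equation}
\end{lemma}
\begin{proof}
Drop the index $t$. Let $q=p-\bar z=d-s$ and $\xi(z')=g(z',w)-G(z';z)$, and let $\hat g$ be the gradient used in \eqref{eq:trial}. The projection inequality gives $\ip{s-\eta\hat g}{q}\ge0$, and Lemma~\ref{lem:basic} gives $\ip{G(\bar z)}q\ge0$. Hence
\begin{equation}\label{eq:proj}
\ip sd-\norm s^2\ge\eta\ip{\hat g-G(\bar z)}q .
\end{equation}
The vector $b=G(\bar z;z)-G(\bar z)$ has norm at most $(\gamma-\mu)\norm d$, so $\ip bq\ge-\frac{\gamma-\mu}2(\norm d^2+\norm q^2)$.

\emph{Gradient feedback.} Write $\hat g-G(\bar z)=\gamma d+u+b+\xi(z)$ with $u=G(z;z)-G(\bar z;z)-\gamma d$. By Lemma~\ref{lem:basic}, $\ip ud\ge0$ and $\norm u^2\le(L^2-\gamma^2)\norm d^2$. Thus
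\[
\ip uq\ge-\norm u\norm s\ge-\frac\mu4\norm d^2-\frac{L^2-\gamma^2}{\mu}\norm s^2 .
\]
Since $2\ip dq=\norm d^2+\norm q^2-\norm s^2$, we obtain $\ip{\gamma d+u+b}q\ge\frac\mu4\norm d^2-\mu\tau\norm s^2$. Put $\zeta=\eta\xi(z)$ and $W=\norm\zeta$. Then \eqref{eq:key} follows from \eqref{eq:proj}, $h\tau\le1/4$, and $\ip\zeta s\le\frac14\norm s^2+W^2$. Take $s_0=z-\Pi(z-\eta G(z))$. The projection is nonexpansive, so $\norm{s-s_0}\le W$.

\emph{Sample feedback.} Strong monotonicity of $g(\cdot,w)$ gives
\[
\ip{\hat g-G(\bar z)}q\ge\gamma\norm q^2+\ip{b+\xi(\bar z)}q\ge\mu\norm d^2+\frac{\gamma+\mu}2(\norm q^2-\norm d^2)+\ip{\xi(\bar z)}q .
\]
Since $\norm q^2-\norm d^2\ge-2\ip sd$, inequality \eqref{eq:proj} yields
\[
(1+\eta(\gamma+\mu))\ip sd\ge\tfrac34\norm s^2+h\norm d^2+\eta\ip{\xi(\bar z)}d-\eta^2\norm{\xi(\bar z)}^2 .
\]
The factor on the left lies in $[1,3/2]$. Dividing by it gives \eqref{eq:key} with $\zeta=\eta\xi(\bar z)/(1+\eta(\gamma+\mu))$ and any $W\ge\eta\norm{\xi(\bar z)}$.

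Let $p_0$ solve $p_0=\Pi(z-\eta G(p_0;z))$, and set $s_0=z-p_0$. Adding the projection inequalities for $p$ and $p_0$ and using monotonicity gives $\norm{p-p_0}^2\le-\eta\ip{\xi(p_0)}{p-p_0}$. So $W=\eta(\norm{\xi(\bar z)}+\norm{\xi(p_0)})$ has all the required properties.
\end{proof}

\subsection{A Clipped Stochastic Primal-Dual Algorithm}
The algorithm moves a limited distance towards the trial point $p_t$ computed from $(z_t,w_t)$:
\begin{equation}\label{eq:alg}
s_t=z_t-p_t,\qquad\kappa_t=\min\{1,\lambda/\norm{s_t}\},\qquad z_{t+1}=\Pi_t(z_t-\alpha\kappa_ts_t).
\end{equation}
Let $C_1=192\cdot4^\theta$. Given an integer $N$, running \eqref{eq:alg} \emph{at radius} $r$ means using
\begin{equation}\label{eq:par}
\rho=\frac{\mu r}\nu,\qquad h=\min\Big\{\frac1{4\tau},\frac{\rho^2}{C_1}\Big\},\qquad\eta=\frac h\mu,\qquad\lambda=hr\max\Big\{2\sqrt\tau,\frac{C_1}{\rho^2}\Big\},\qquad\alpha=\frac{24}{hN}.
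\end{equation}
The effective step size is $\alpha\eta=24/(\mu N)$, so $N$ plays the same role as in \eqref{eq:old}.

Let $R\ge\norm{z_0-\bar z_0}$ be known; for $z_0\in\Z_0$, the diameter of $\Z_0$ will do. Given a final radius $r$, let $r_j=2^jr$, and let $J$ be the least $j\ge0$ with $r_j\ge R$. The algorithm runs in stages $j=J,\dots,0$, where stage $j$ uses radius $r_j$. Each stage $j\ge1$ lasts $5N$ steps, and stage $0$ lasts forever.

\begin{theorem}\label{thm:upper}\name{Clipped Primal-Dual Tracking}
There is a constant $C_\theta$, depending only on $\theta$, with the following property. Let Assumptions~\ref{a:first}--\ref{a:noise} hold, in either feedback model. Take an integer $N\ge C_\theta\tau$, and set
\[
r=N\Delta+\frac\nu\mu\Psi\Big(\frac{C_\theta\ell}N\Big),\qquad\bar r_t=\max\{r,\ 4R\,2^{-t/(5N)}\}.
\]
Then the following hold for all $t\ge0$.
\begin{enumerate}
\item \textbf{Expectation.} $\EX\norm{z_t-\bar z_t}\le9\bar r_t$.
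\item \textbf{High Probability.} $\PR(\norm{z_t-\bar z_t}\le8\bar r_t)\ge1-\delta$.
\item \textbf{Tail Parameter.} $\norm{z_t-\bar z_t}\sim\sW(\frac\theta{1+\theta},\nu')$, where $\nu'$ depends on the parameters and the tuning but not on $t$.
\end{enumerate}
The choice $N=\lceil C_\theta\Err/\Delta\rceil$ gives $r\le(C_\theta+2)\Err$.
\end{theorem}

For $N\ge\tau$ we have $\Psi(\ell/N)\le\ell^\theta N^{-\min\{\theta,1/2\}}$. Thus, for the same drift term, the noise term of \eqref{eq:old} is divided by $N^{\min\{\theta,1/2\}}$. Also $\Psi(u)=\sqrt u$ for $u\le1/\tau$. Tuning for a constant $\delta$ therefore gives the expected steady-state error $O(\tau\Delta+(\nu^2\Delta/\mu^2)^{1/3})$.

The tuning uses the problem parameters and $\delta$. Part 3 shows that any one tuning has the optimal exponent of $\log(1/\delta')$ as $\delta'\to0$. We do not claim that it has the optimal prefactor at every $\delta'$.

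The proof rests on two lemmas. By expanding the exponential and using Cauchy--Schwarz, one finds $c_0>0$ and $C_0\ge1$, depending only on $\theta$, such that
\begin{equation}\label{eq:orlicz}
\EX[(1+X^2)\exp(c_0X^{1/\theta})]\le C_0\qquad\text{whenever }0\le X\sim\sW(\theta,1).
\end{equation}

\begin{lemma}\label{lem:mgf}\name{Truncated Exponential Moment}
There is $c_1\in(0,1)$, depending only on $\theta$, with the following property. Let $\rho>0$, $\Lambda=\max\{\sqrt\tau\rho,C_1/(2\rho)\}$ and $b=c_1I(\rho)/\rho$. Suppose that $X\sim\sW(\theta,1)$, $|U|\le3X$, $U\le2\Lambda$ and $\EX U\le\rho/48$. Then $\EX e^{bU}\le e^{b\rho/24}$.
\end{lemma}
\begin{proof}
Suppose first that, for some $C_2\ge0$ depending only on $\theta$,
\begin{equation}\label{eq:two}
b\le c_1^{\min\{\theta,1\}}\rho\qquad\text{and}\qquad bU\le C_2+c_0X^{1/\theta}.
\end{equation}
Then $e^v\le1+v+\frac12v^2e^{v_+}$ and \eqref{eq:orlicz} give $\EX e^{bU}\le1+b\rho/48+\frac92b^2e^{C_2}C_0$. This is at most $1+b\rho/24$ for small $c_1$.

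Let $\theta\ge1$, so that $b\le c_1\rho$. If $\Lambda=C_1/(2\rho)$, then $bU\le c_1C_1$. If $\Lambda=\sqrt\tau\rho$, then $b\le c_1\Lambda^{1/\theta-1}$, and so
\[
bU\le3c_1\Lambda^{1/\theta-1}\min\{X,\Lambda\}\le3c_1X^{1/\theta}.
\]
In both cases \eqref{eq:two} holds with $C_2=1$ for small $c_1$.

Let $\theta<1$. Young's inequality gives $3bX\le c_0X^{1/\theta}+C_2b^{1/(1-\theta)}$. If $b\le1$, this is the second part of \eqref{eq:two}. The first part also holds, because $b=c_1\rho$ when $\rho\le1$ and $b\le b^\theta=c_1^\theta\rho^{1-\theta}$ when $\rho>1$. If $b>1$, then $\rho>1$, and \eqref{eq:orlicz} gives
\[
\log\EX e^{bU}\le(\log C_0+C_2)\,b^{1/(1-\theta)}=(\log C_0+C_2)\,c_1^{\theta/(1-\theta)}\,b\rho .
\]
This is at most $b\rho/24$ for small $c_1$.
\end{proof}

From now on $d_t=z_t-\bar z_t$. The next proof uses the exponential drift method of Hajek \cite{hajek}.

\begin{lemma}\label{lem:stage}\name{One Stage}
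Run \eqref{eq:alg} for $i$ steps from time $t$, at a radius $r\ge N\Delta$ for which $hN\ge48$. Define $\beta$ by $\beta r=c_1NI(\rho)/48$. Then
\[
\EX[e^{\beta\norm{d_{t+i}}}\mid\F_t]\le e^{\beta(\norm{d_t}+r-ir/N)}+4e^{2\beta r}.
\]
\end{lemma}
\begin{proof}
Condition on $\F_t$, apply Lemma~\ref{lem:trial}, and omit the index $t$ from $d,s,\kappa$. By \eqref{eq:par}, $\alpha\le1/2$ and $\sqrt h\,r\le\lambda\le r$. Nonexpansiveness of $\Pi_t$, inequality \eqref{eq:key} and $\alpha\kappa\le1/2$ give
\begin{equation}\label{eq:Y}
\norm{z_{t+1}-\bar z_t}^2\le\norm d^2-2\alpha Y,\qquad Y=\kappa\Big(\frac{\norm s^2+h\norm d^2}4+\ip\zeta d-W^2\Big).
\end{equation}
Clipping preserves a definite amount of progress:
\begin{equation}\label{eq:progress}
\kappa(\norm s^2+h\norm d^2)\ge h\norm d\min\{\norm d,2r\}.
\end{equation}
This is clear if $\kappa=1$. Otherwise $\kappa\norm s=\lambda$, and the left side is at least $2\lambda\sqrt h\norm d\ge2hr\norm d$.

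Let $V_t=(r^2+\norm{d_t}^2)^{1/2}$ and $V'=(r^2+\norm{z_{t+1}-\bar z_t}^2)^{1/2}$. By \eqref{eq:Y} and concavity of the square root, $V'\le V_t-\alpha Y/V_t$. Because the step is clipped, also $V'\le V_t+\alpha\lambda$.

Put $\kappa_0=\min\{1,\lambda/\norm{s_0}\}$ and $M=-\kappa_0\ip\zeta d/V_t$. Then $M$ is centered, $|M|\le W$, and $|\kappa-\kappa_0|\le W/\lambda$. Let $\iota$ be the indicator of $\norm d\ge r$. From \eqref{eq:progress}, $4\sqrt2\le6$ and $V_t\ge r\ge\lambda$, we get
\[
-\frac Y{V_t}\le-\frac{hr}6\iota+M+\frac{2W^2}\lambda .
\]
Since $hr/6\le\lambda$ and $V_{t+1}\le V'+r/N$, the two bounds on $V'$ combine to give
\begin{equation}\label{eq:incr}
V_{t+1}-V_t\le\frac rN(1-4\iota)+\alpha U,\qquad U=\min\{M+2W^2/\lambda,\ 2\lambda\}.
\end{equation}

Let $\sigma=2\eta\nu=2hr/\rho$, so that $\lambda/\sigma$ is the number $\Lambda$ of Lemma~\ref{lem:mgf}. Considering the cases $W\le\lambda$ and $W>\lambda$ shows that $|U|\le3W$. Moreover, $\EX U/\sigma\le2\cdot4^\theta/\Lambda\le\rho/48$. So Lemma~\ref{lem:mgf} applies to $U/\sigma$ and $X=W/\sigma$. Since $b=\beta\alpha\sigma$, it gives $\EX e^{\beta\alpha U}\le\omega^2$, where $\omega=e^{\beta r/N}$.

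If $\iota=0$, then $V_t\le\sqrt2r$. Therefore \eqref{eq:incr} yields
\[
\EX[e^{\beta V_{t+1}}\mid\F_t]\le\omega^{3-4\iota}e^{\beta V_t}\le\omega^{-1}e^{\beta V_t}+(\omega^3-\omega^{-1})e^{\sqrt2\beta r}.
\]
Iterate this bound. The claim follows from $(\omega^3-\omega^{-1})/(1-\omega^{-1})\le4\omega^3$, from $\sqrt2+3/N\le2$, and from $\norm{d_t}\le V_t\le\norm{d_t}+r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\rho_j$ and $\beta_j$ be the parameters of stage $j$. By the choice of $r$ and the form of $I$,
\[
NI(\rho_j)\ge2^{j\min\{2,1/\theta\}}C_\theta\ell .
\]
Take $C_\theta\ge48C_1$. Then $N\ge192\tau$. Also $N\rho_j^2\ge48C_1$, since either $\rho_j\ge1$ or $\rho_j^2\ge I(\rho_j)$. Hence Lemma~\ref{lem:stage} applies in every stage. Put $Q_j=\beta_jr_j$. After increasing $C_\theta$, we have $Q_j\ge2$ and
\begin{equation}\label{eq:sum}
\sum_{j\ge0}5\cdot2^je^{-Q_j}\le e^{-\ell}=\delta .
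\end{equation}
Let $X_j=(\norm{d_{t_j}}-6r_j)_+$, where $t_j$ is the first time of stage $j$. Then $X_J=0$. Lemma~\ref{lem:stage} gives
\begin{equation}\label{eq:stagebounds}
\EX[e^{\beta_j\norm{d_t}}\mid\F_{t_j}]\le
\begin{cases}5e^{\beta_j(X_j+7r_j)}&\text{for $t$ in stage $j$},\\ 5e^{\beta_j(X_j+2r_j)}&\text{for $t=t_{j-1}$, $j\ge1$.}\end{cases}
\end{equation}
If $t$ lies in stage $j$, then $r_j\le\bar r_t$.

\emph{Expectation.} Since $6r_{j-1}=3r_j$, the second bound in \eqref{eq:stagebounds} gives
\[
\EX[e^{\beta_jX_{j-1}}\mid\F_{t_j}]\le e^{\beta_jX_j}(1+5e^{-Q_j}).
\]
By Jensen's inequality, $\EX X_{j-1}\le\EX X_j+5r_je^{-Q_j}$. So $\EX X_j\le r$ for all $j$, by \eqref{eq:sum}. Applying Jensen's inequality to the first bound gives $\EX\norm{d_t}\le\EX X_j+7r_j+r_j(\log5)/Q_j\le9r_j$.

\emph{High probability.} On the event $X_j=0$, Markov's inequality and \eqref{eq:stagebounds} bound the conditional probability of $X_{j-1}>0$ by $5e^{-Q_j}$. For a given $t$ in stage $j$, they bound that of $\norm{d_t}>8r_j$ by the same number. Sum over the completed stages and the current one, and use \eqref{eq:sum}.

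\emph{Tail parameter.} In stage $j$, we always have $\norm{d_{t+1}}\le\norm{d_t}+\alpha\lambda+\Delta\le\norm{d_t}+r_j$. Hence $\norm{d_t}$ is bounded by a constant $S_0$ for $t\le t_0$. Consider stage $0$, and let $S\ge\max\{S_0,2r\}$.

If $\norm{d_t}\ge S$ and $W\le hS/16$, then $|\ip\zeta{d_t}|+W^2\le h\norm{d_t}^2/8$. Now \eqref{eq:progress} gives $Y\ge hr\norm{d_t}/4$, and \eqref{eq:Y} gives $\norm{d_{t+1}}\le\norm{d_t}-5r/N$.

Define $\beta'$ by $2\beta'r=c_0(hS/(16\sigma))^{1/\theta}$. By \eqref{eq:orlicz}, $\PR(W>hS/16\mid\F_t)\le C_0e^{-2\beta'r}$. For all large $S$ we have $e^{-5\beta'r/N}+C_0e^{-\beta'r}\le1/2$, and so
\[
\EX e^{\beta'\norm{d_{t+1}}}\le\tfrac12\EX e^{\beta'\norm{d_t}}+e^{\beta'(S+r)}.
\]
By induction, $\EX e^{\beta'\norm{d_t}}\le2e^{3\beta'S/2}$ for all $t$. Thus $\PR(\norm{d_t}>2S)\le2\exp(-c'S^{1+1/\theta})$ for all large $S$, where $c'>0$ and the threshold on $S$ do not depend on $t$. Integrating this tail proves part 3.

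Finally, let $N=\lceil C_\theta\Err/\Delta\rceil$. Then $N\Delta\le(C_\theta+1)\Err$, and $\frac\nu\mu\Psi(C_\theta\ell/N)\le\frac\nu\mu\Psi(\ell\Delta/r_\delta)=r_\delta$ by \eqref{eq:radius}.
\end{proof}

\section{Lower Bounds}
An algorithm is now any measurable rule that chooses $z_t\in\real^{n+m}$ from past feedback and a random seed. It may know all parameters, as well as $\delta$, $\bar z_0$, and the time $T$ at which it is evaluated.

\begin{theorem}\label{thm:lower}\name{Optimality of the Tracking Radius}
There is $c_\theta>0$, depending only on $\theta$, with the following property. Fix the parameters, $\delta\in(0,1/16)$, either feedback model, and $n=m\ge\tau$. For every algorithm and every integer $T\ge\Err/\Delta$, there is a problem satisfying Assumptions~\ref{a:first}--\ref{a:noise}, with $\bar z_0=0$, such that
\[
\PR\big(\norm{z_T-\bar z_T}\ge c_\theta\Err\big)>\delta .
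\]
Its objectives are quadratic, its constraints are constant, and its distributional maps are location families. If the algorithm is deterministic, the whole problem sequence can be fixed in advance.
\end{theorem}

Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that $\Err$ is the minimax steady-state error at confidence $1-\delta$, up to a factor depending only on $\theta$. Taking $\delta=1/20$ shows that the expectation bound is optimal too. Against randomized algorithms, the hard problem reacts to the deployed decisions, which Theorem~\ref{thm:upper} allows. Smaller errors may be possible in dimension below $\tau$.

The proof combines a resisting oracle \cite{ny} with a count of false answers, as in searching with errors \cite{rivest}. We give responses that are exact for all but three of about $\sqrt\tau$ candidate equilibria. A typical candidate then needs a large noise value in only a fraction $O(1/\sqrt\tau)$ of the rounds. When $\theta>1$, these few large values are more likely than a moderate value in every round.

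We need two lemmas. Call a matrix
\[
A=\begin{pmatrix}\mu'\Id&B\\-B^\top&\mu'\Id\end{pmatrix}
\]
\emph{admissible} if $A=\mu\Id$, or if $2\mu\le\mu'\le34\mu$ and $\norm B\le30k\mu$ for some $1\le k\le\sqrt\tau/200$. Any matrix of this block form has squared norm $\mu'^2+\norm B^2$.

\begin{lemma}\label{lem:real}\name{Realization}
Let $A$ be admissible, let $\bar z\in\real^{2n}$, and let $\xi$ be centered with $\norm\xi\sim\sW(\theta,\nu)$. There is a pair $(f,D)$ satisfying Assumptions~\ref{a:first}--\ref{a:map} and~\ref{a:noise} such that $g(z,w)$ has the law of $A(z-\bar z)+\xi$ when $w\sim D(z)$. Under sample feedback, $f$ does not depend on $(A,\bar z,\xi)$, and $w=(g(z,w)-\gamma z)/L$.
\end{lemma}
\begin{proof}
Use the Euclidean metric on $w=(w_x,w_y)\in\real^{2n}$, and let
\[
f(x,y,w)=\tfrac{\gamma'}2(\norm x^2-\norm y^2)+x^\top B'y+L\ip{w_x}x-L\ip{w_y}y .
\]
Then $g(z,w)=Pz+Lw$, where $P$ has the block form above with entries $\gamma'$ and $B'$. Let $D(z)$ be the law of $((A-P)z-A\bar z+\xi)/L$. The assumptions hold provided that
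\[
\gamma'\ge\gamma,\qquad\gamma'^2+\norm{B'}^2\le L^2,\qquad(\gamma'-\mu')^2+\norm{B-B'}^2\le(\gamma-\mu)^2 .
\]
The choice $(\gamma',B')=(\gamma,0)$ works if $A=\mu\Id$. It also works if $\gamma\ge500k^2\mu$, because then $(\gamma-2\mu)^2+900k^2\mu^2\le(\gamma-\mu)^2$. Since $\tau\ge40000k^2$, this covers sample feedback.

In the remaining case we have gradient feedback and $\gamma<500k^2\mu$, so $L^2-\gamma^2\ge39500k^2\mu^2$. Take $(\gamma',B')=(\gamma+\mu'-\mu,B)$. The first and third conditions hold, and
\[
\gamma'^2+\norm B^2-\gamma^2\le66\gamma\mu+1089\mu^2+900k^2\mu^2\le35000k^2\mu^2 .\qedhere
\]
\end{proof}

On these problems, both feedback models reveal only the \emph{response} $A(z-\bar z)+\xi$.

\begin{lemma}\label{lem:common}\name{Common Response}
Let $a>0$, $1\le k\le\sqrt\tau/200$ and $z=(x,y)$. Let $v$ be a unit vector with $\ip vx\le0$, and set
\begin{equation}\label{eq:script}
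\hat g=4\mu z-\frac{4\mu a^2}{a/k-\ip vx}\,(v,0).
\end{equation}
For a unit vector $u$, put $d=z-a(u,u)$. Then $\norm{\hat g-4\mu d}\le10k\mu a$. If, in addition,
\begin{equation}\label{eq:cons}
\ip vu=1/k,\qquad\norm{x-au}\ge a/3,\qquad\norm{y-au}\ge a/3,
\end{equation}
then $\hat g=Ad$ for an admissible $A$.
\end{lemma}
\begin{proof}
First, $\norm{\hat g-4\mu d}\le4\sqrt2\mu a+4k\mu a\le10k\mu a$. Under \eqref{eq:cons},
\[
\ip{\hat g}d=4\mu\ip zd+4\mu a^2=2\mu(\norm d^2+\norm z^2),\qquad\norm z\le\norm d+\sqrt2a\le4\norm d .
\]
So $\mu'=\ip{\hat g}d/\norm d^2$ lies in $[2\mu,34\mu]$. The vector $o=\hat g-\mu'd$ is the component of $\hat g$ orthogonal to $d$, and hence $\norm o\le10k\mu a$. Write $o=(o_x,o_y)$ and $d=(d_x,d_y)$. Let $o_y^\perp$ be the component of $o_y$ orthogonal to $d_y$, and put
\[
B=\frac{o_xd_y^\top}{\norm{d_y}^2}-\frac{d_x(o_y^\perp)^\top}{\norm{d_x}^2}.
\]
Then $Bd_y=o_x$. Since $\ip{o_x}{d_x}=-\ip{o_y}{d_y}$, also $-B^\top d_x=o_y$. Thus $Ad=\hat g$. The two terms of $B$ are orthogonal in the Frobenius inner product, so $\norm B\le3\norm o/a\le30k\mu$.
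\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Setup.} Let $\mathcal X_t=\mathcal Y_t$ be the ball of radius $\Err$ about the origin. For an integer $1\le K\le\Err/\Delta$ and a unit vector $u$, define
\[
a_t=\tfrac\Delta2(t-T+K)_+,\qquad\bar z_t=a_t(u,u),\qquad\rho=\mu K\Delta/\nu .
\]
At each time we choose a matrix $A_t$ and a fresh noise $\xi_t$, and apply Lemma~\ref{lem:real}. Then $G_t(\bar z_t)=0$ and $\bar z_t\in\Z_t$, so $\bar z_t$ is the equilibrium, and its drift is at most $\Delta$. Call the rounds $T-K<t<T$ \emph{active}. In all other rounds take $A_t=\mu\Id$ and $\xi_t=0$. In particular, the rounds $t\le T-K$ reveal nothing about $u$.

A \emph{miss} is the event $\norm{z_T-\bar z_T}\ge a_T/3=K\Delta/6$. We draw $u$ uniformly from a finite set. A lower bound on the average probability of a miss then holds for at least one fixed $u$.

For $b>0$, let $\pi(b)=\frac12\exp(-\theta b^{1/\theta})$. Given a vector $o$ with $\norm o\le b\nu$, let $\xi$ equal $o$ and $-o$ with probability $\pi(b)$ each, and $0$ otherwise. We call this a \emph{spike at $o$ of level $b$}. It is centered, and
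\[
\EX\norm\xi^p\le\nu^pb^p\exp(-\theta b^{1/\theta})\le\nu^pp^{\theta p}\qquad(p\ge1),
\]
because $s^pe^{-s}\le p^p$ for $s\ge0$. So it is a valid noise.

\emph{Step 1: two candidates.} Let $u\in\{\pm u_0\}$ and $A_t=\mu\Id$. The response is $\mu z_t+\omega_t$ with $\omega_t=\xi_t-\mu\bar z_t$, so $z_T$ is a function of the seed and $(\omega_t)_{t<T}$. Every value of $z_T$ misses at least one candidate.

In active rounds, use a spike at $\mu\bar z_t$ of level $\rho$. Under either candidate, all $\omega_t$ with $t<T$ vanish with probability $\pi(\rho)^{K-1}$. Hence
\begin{equation}\label{eq:twopoint}
\PR(\text{miss})\ge\tfrac12\pi(\rho)^{K-1}.
\end{equation}

If $\rho\le1/4$, we can instead let $\omega_t$ take the values $\pm\nu(u_0,u_0)/(2\sqrt2)$ in active rounds, with mean $-\mu\bar z_t$. Then $\xi_t$ is centered and $\norm{\xi_t}\le\nu$. The two probabilities are $\frac12\pm\epsilon_t$ with $\epsilon_t=\mu\norm{\bar z_t}/\nu\le\rho$. So the laws of $\omega_t$ under the two candidates have Hellinger affinity $(1-4\epsilon_t^2)^{1/2}$. Le Cam's inequality $\sum\min\{P,P'\}\ge\frac12(\sum\sqrt{PP'})^2$ \cite[Chapter 2]{tsybakov} gives $\PR(\text{miss})\ge\frac14(1-4\rho^2)^K\ge\frac14e^{-8K\rho^2}$.

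Use this bound for $\rho\le1/4$ and \eqref{eq:twopoint} otherwise. For a constant $C$ depending only on $\theta$, we obtain a problem with
\begin{equation}\label{eq:phi}
\PR(\text{miss})\ge\tfrac14\exp(-CK\phi(\rho)).
\end{equation}

\emph{Step 2: scripted responses.} In Steps 2--4, assume $\tau\ge\tau_0:=1600^2$ and let $k=2\lfloor\sqrt\tau/400\rfloor$. Then $k\ge8$ is even, and $\sqrt\tau/400\le k\le\sqrt\tau/200$.

In each active round, we select a unit vector $v_t$ with $\ip{v_t}{x_t}\le0$ by a rule given below. Let $\hat g_t$ be the vector \eqref{eq:script} for $(a_t,z_t,v_t)$. There are two cases.
\begin{itemize}
\item If $u$ satisfies \eqref{eq:cons}, take $A_t$ from Lemma~\ref{lem:common} and $\xi_t=0$. The response is $\hat g_t$.
\item Otherwise take $A_t=4\mu\Id$ and a spike at $\hat g_t-4\mu(z_t-\bar z_t)$ of level $5k\rho$. This is allowed because $10k\mu a_t\le5k\rho\nu$. The response is $\hat g_t$ with probability at least $\pi(5k\rho)$.
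\end{itemize}
The \emph{scripted run} is the run in which every active response equals $\hat g_t$. It is determined by $u$ and the seed. Let $M(u)$ count its active rounds in which \eqref{eq:cons} fails. Given $u$ and the seed, the actual run equals the scripted run up to time $T$ with probability at least $\pi(5k\rho)^{M(u)}$.

If the algorithm is deterministic, we can compute $A_t$ and the law of $\xi_t$ along the scripted run and fix them in advance. The same probability bound then holds. The problems of Step 1 are already fixed in advance.

\emph{Step 3: a simplex of candidates.} Let $u$ be uniform on unit vectors $u_0,\dots,u_k$ with $\sum_iu_i=0$ and $\ip{u_i}{u_j}=-1/k$ for $i\ne j$. Set $v_t=-u_i$ for the first $i$ with $\ip{u_i}{x_t}\ge0$. This rule does not involve $u$, so for a fixed seed all candidates share one scripted run.

The first condition in \eqref{eq:cons} fails only for $u_i$. The candidates are more than $2/3$ apart, so each of the other two conditions fails for at most one candidate. Hence $\sum_jM(u_j)\le3K$. By the same separation, the scripted $z_T$ misses at least $k$ candidates. Jensen's inequality over $k$ of these gives
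\begin{equation}\label{eq:simplex}
\PR(\text{miss})\ge\frac k{k+1}\,\pi(5k\rho)^{3K/k}.
\end{equation}

\emph{Step 4: a cube of candidates.} Let $K=\lfloor k^2/40\rfloor$, and let $u$ be uniform on $\{\pm1/k\}^{k^2}$, padded with zeros. Here superscripts denote coordinates. Split the $k^2$ coordinates into two halves.

In each active round, inspect previously uninspected coordinates of the first half, in order, until one satisfies $u^ix_t^i\le0$. Let $v_t$ be $ku^i$ times the $i$th basis vector. Then $\ip{v_t}{x_t}\le0$ and $\ip{v_t}u=1/k$. If the first half runs out, let $v_t$ be the first basis vector, with a sign chosen from $x_t$ alone so that $\ip{v_t}{x_t}\le0$.

Consider the scripted run. Each inspection succeeds with conditional probability at least $1/2$, so the expected number of inspections is at most $2K$. By Markov's inequality, the first half runs out with probability at most $4K/k^2$.

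The second half of $u$ is independent of the scripted run. For a fixed vector $x$, the number of coordinates in that half with $u^ix^i\le0$ dominates a binomial variable with parameters $(k^2/2,1/2)$. By Chebyshev's inequality, it is at least $k^2/8$ except with probability $8/k^2$. When it is, $\norm{x-au}^2\ge a^2/8$ for every $a>0$. Apply this to $x_t$ and $y_t$ in the active rounds and to $x_T$, which is fewer than $2K$ vectors.

With probability at least $1-20K/k^2\ge1/2$, we therefore have $M(u)=0$ and a miss in the scripted run. On this event the actual run is the scripted one. Hence $\PR(\text{miss})\ge1/2$.

\emph{Step 5: the drift term.} If $\tau\ge\tau_0$, use Step 4, where $K\ge k^2/80$. If $\tau<\tau_0$, use \eqref{eq:twopoint} with $K=1$. In both cases the error is at least $c\tau\Delta$ with probability at least $1/2$, for an absolute constant $c>0$.

\emph{Step 6: the noise term.} We claim that for every $K$ as in the setup, some problem has
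\begin{equation}\label{eq:rate}
\PR(\text{miss})\ge\tfrac14\exp(-C'KI(\rho)),
\end{equation}
where $C'\ge1$ depends only on $\theta$. If $\theta\le1$, this is \eqref{eq:phi}. If $\theta>1$, then $\phi(\rho)\le\min\{\rho^2,\sqrt\tau I(\rho)\}$, so \eqref{eq:phi} suffices when $\tau<\tau_0$ or $I(\rho)=\rho^2$.

In the remaining case, $\tau\ge\tau_0$ and $I(\rho)=(\sqrt\tau\rho)^{1/\theta}/\sqrt\tau<\rho^2$, which forces $\sqrt\tau\rho>1$. Then
\[
\frac{3K}k\log\frac1{\pi(5k\rho)}\le\frac{1200K}{\sqrt\tau}(\log2+\theta)(\sqrt\tau\rho)^{1/\theta}=1200(\log2+\theta)KI(\rho),
\]
and \eqref{eq:simplex} gives \eqref{eq:rate}.

Now take $K=\lfloor r_\delta/(2C'\Delta)\rfloor$. If $K=0$, then $r_\delta<2C'\tau\Delta$, and Step 5 proves the theorem. Otherwise \eqref{eq:radius} gives $C'KI(\rho)\le\ell/2$. So the error is at least $K\Delta/6\ge r_\delta/(24C')$ with probability at least $\sqrt\delta/4>\delta$. Use this problem if $r_\delta\ge\tau\Delta$, and the problem of Step 5 otherwise.
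\end{proof}

\section{Application to Electric Vehicle Charging}
We close by evaluating the guarantee for the charging market of \cite{source}. Two providers set prices $x$ and $y$, the demand is $w=(w^1,w^2)$, and
\[
f_t(x,y,w)=\norm{\Gamma_t^1x}^2-\norm{\Gamma_t^2y}^2-\ip{w^1+c_t}x+\ip{w^2+c_t}y,\qquad w=w_t^0+E_tz .
\]
Here $E_t$ is the elasticity matrix, and the base demand satisfies $\norm{w_t^0-\EX w_t^0}\sim\sW(\theta,\nu)$. Let $H_t$ be block diagonal with blocks $2(\Gamma_t^i)^\top\Gamma_t^i$, and suppose that its spectrum lies in $[\gamma,L]$. Then $g_t(z,w)=H_tz-w-(c_t,c_t)$, so Assumption~\ref{a:noise} holds. With the metric $\norm{w-w'}/L$ we get $\mu=\gamma-\sup_t\norm{E_t}$, which we assume to be positive.

Providers who know their costs and observe the demand have sample feedback. For diagonal $\Gamma_t^i$ and box constraints, the trial point is
\[
p_t=\Pi_t\big((\Id+\eta H_t)^{-1}(z_t+\eta w_t+\eta(c_t,c_t))\big),
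\]
so a step has the same order of cost as a gradient step. If the equilibrium prices drift by at most $\Delta$, Theorem~\ref{thm:upper} gives the error \eqref{eq:new} with $\tau=\gamma/\mu$. Unlike \eqref{eq:old}, this bound does not depend on $L$, and it tends to zero with $\Delta$.

\end{document}
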